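\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\def\T{{\mathbb T}}
\def\C{{\mathbb C}}
\def\O{\Omega}
\def\K{{\cal K}}
\def\W{{\cal W}}
\def\E{{\cal E}}
\def\J{{\cal J}}
\def\X{{\cal X}}
\def\Z{{\cal Z}}
\def\Re{{\rm Re\,}}
\def\Im{{\rm Im\,}}
\title{On order-optimal predictors with finite memory for noisy time series with a piecewise log-concave spectral envelope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anticausal convolutions with rational transfer functions are to be predicted from the last $n$ noisy samples of a finite-energy sequence. The spectrum of the sequence is constrained by a piecewise log-concave envelope. This covers band-limited, high-frequency and multi-band processes, and exponential degeneracy at a single frequency. We find the minimax error over all predictors, linear or not, up to factors independent of $n$ and of the noise level $\nu\in[0,1]$, and we give a linear filter attaining this order. For one band the rate is explicit. For finitely many bands with a gap, memory of order $\log^2(1/\nu)$ is necessary and sufficient, as $\nu\to0$, to come within a constant factor of the accuracy available from the whole past.
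\end{abstract}

\section{Introduction}
This paper concerns the accuracy with which a sequence with a degenerate spectrum can be predicted pathwise. Theorem 1 of Dokuchaev (2012a) states that, for band-limited and high-frequency sequences, anticausal convolutions with one real pole are limits of causal ones. The predictors use the whole past, the theorem gives no rate, and the effect of noise is estimated from above only. Dokuchaev (2012b, 2023) extended predictability to degeneracy at a single frequency and to non-decaying signals, without optimal rates.

Sharp rates are known in two limiting cases. The case of unlimited memory belongs to the Szeg\H{o}--Kolmogorov--Wiener theory. For finite memory, one band and no noise, see Rosenblatt (1957), Widom (1969), Slepian (1978), Christiansen {\it et al} (2026), and Huang and Zhang (2026); the last paper has constants uniform in the bandwidth. For spectral densities with deep zeros, Babayan {\it et al} (2021) extend Rosenblatt's special examples. Borichev {\it et al} (2019) find the order of the {\em logarithm} of the one-step error for a wide class of such densities, and suggest that potential theory should give more under stronger regularity assumptions. The closest result that involves both finite memory and vanishing noise is due to Charlier and Claeys (2015). Their Toeplitz asymptotics cover mean-square one-step prediction for the band $[-\O,\O]$ when the noise level is at most $\tan^n(\O/4)$, so that the noise does not affect the leading behaviour.

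We find the order of the minimax error itself for every memory length and every noise level $\nu\in[0,1]$. The result holds for all rational anticausal kernels and all piecewise log-concave envelopes, with no smoothness assumptions. The main step shows that the weighted Bernstein--Walsh inequality on the circle is sharp up to a constant, uniformly over such weights. Beckermann and Helart (2017) proved sharpness of this kind for a particular class of weights on a real interval. We use alternation, as Christiansen {\it et al} (2017) did for unweighted polynomials, together with a concavity estimate between alternation points.

\section{Definitions}
Let $D=\{|z|<1\}$ and $\T=\{|z|=1\}$. Let $m$ be the normalized Lebesgue measure on $\T$, and let $\|\cdot\|_q$ be the norm of $L_q(m)$. We identify $e^{i\theta}$ with $\theta$, and $|I|$ is the length of an arc $I$. For a two-sided sequence $x\in\ell_2$, put
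\[
X(z)=(\Z x)(z)=\sum_{t=-\infty}^{\infty}x(t)z^t,\qquad z\in\T .
\]
This is the usual Z-transform with $z$ replaced by $1/z$. Causal filters with finite memory then have polynomial transfer functions.

\begin{definition}
$\K$ is the class of kernels $k$ for which $K=\Z k$ is a non-constant rational function, bounded at infinity, with all its poles in $D$. The order of a pole $\zeta$ is denoted by $d_\zeta$.
\end{definition}
For $k\in\K$ we have $k(t)=0$ for $t>0$. The process to be predicted is
\[
y(t)=\sum_{s\ge t}k(t-s)x(s).
\]
The choice $K(z)=z^{-h}$ gives $y(t)=x(t+h)$. The kernels in Theorem 1 of Dokuchaev (2012a) have $K(z)=(1+bz)/(1+az)$ with real $a,b$ and $|a|>1$. They belong to $\K$, except in the trivial case $b=a$.

\begin{definition}
For an integer $N\ge1$ and $\delta\in(0,1]$, $\W(N,\delta)$ is the class of functions $v:\T\to[0,1]$ with the following properties.
\begin{itemize}
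\item[(i)] There is a nonempty set of at most $N$ points, called nodes, such that on each complementary open arc either $v\equiv0$, or $v>0$ and $\log v$ is concave in $\theta$. At a node, $v$ equals the larger of its one-sided limits.
\item[(ii)] $v\ge\delta$ on some closed arc of length $\delta$.
\end{itemize}
\end{definition}
These envelopes are upper semicontinuous. Examples are the indicators of finite unions of closed arcs, and the functions $\exp(-c|1+z|^{-s})$ with $c,s>0$. All arcs below have positive length.

\begin{definition}
Let $v\in\W(N,\delta)$, $\nu\in[0,1]$ and $q,r\in[2,\infty]$. A signal $x$ and a noise $\eta$ are admissible if
\[
\Z x=vF,\qquad \Z\eta=\nu G,\qquad \|F\|_q\le1,\quad \|G\|_q\le1 .
\]
The observed process is $\xi=x+\eta$. A predictor with memory $n$ has the form
$\widehat y(t)=A_t(\xi(t),\dots,\xi(t-n+1))$, with arbitrary maps $A_t:\C^n\to\C$. The minimax error is
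\[
\E_n(\nu)=\inf_{\{A_t\}}\ \sup_{x,\eta}\ \|y-\widehat y\|_{\ell_r},
\]
the supremum being taken over admissible pairs. The error $\E_\infty(\nu)$ is defined in the same way, with all $\xi(s)$, $s\le t$, available at time $t$.
\end{definition}

We write $A\asymp B$ if $cB\le A\le CB$. The positive constants $c,C$ may change from line to line. They never depend on $n$, $\nu$, $q$ or $r$.

\section{The main result}
Put
\[
w=\max(v,\nu),\qquad Q=-\log w\in[0,\infty].
\]
A superlevel set of a concave function is an interval, so $w\in\W(3N,\delta)$. Call $u$ a {\em minorant} if it is subharmonic on $\C$, $u\le Q$ on $\T$, and $u(z)\le n\log|z|+O(1)$ at infinity. Let
\begin{equation}\label{U}
U_n(z)=\sup\{u(z):\ u\hbox{ is a minorant}\}.
\end{equation}
This is the extremal function of weighted potential theory (Saff and Totik (1997)). It is harmonic in $D$ (see Section \ref{proofs}), so $U_n=\Re\Phi_n$ there for a holomorphic $\Phi_n$.

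If $f$ is meromorphic in $D$ with finitely many poles, let $[f]_-=\sum c_{\zeta,j}(z-\zeta)^{-j}$ be the sum of its principal parts, and let $|f|_*=\sum|c_{\zeta,j}|$. Set
\[
\Delta_n(\nu)=\big|Ke^{-\Phi_n}\big|_* .
\]
If all poles are simple, then $\Delta_n(\nu)=\sum_\zeta|{\rm Res}_\zeta K|\,e^{-U_n(\zeta)}$.

\subsection{The minimax error and a predictor attaining its order}
Let $p=\lfloor n/2\rfloor$. Let $\tau$ minimize $\max_\T w|\tau|$ among the functions
\[
\tau(\theta)=\cos p\theta+(\hbox{a real trigonometric polynomial of degree}<p),
\]
with $\tau=1$ if $p=0$. Let $\lambda\in(0,1]$ be the minimal value. Define a polynomial $T$ of degree $2p$ by
\begin{equation}\label{T}
T(e^{i\theta})=\lambda^{-1}e^{ip\theta}\tau(\theta).
\end{equation}
It satisfies $w|T|\le1$ on $\T$, and it does not depend on $k$, $q$ or $r$.

\begin{theorem}\label{ThM}
Let $v\in\W(N,\delta)$ and $k\in\K$. There are $c,C>0$, depending only on $N$, $\delta$ and $k$, such that the following holds for all integers $n\ge1$, all $\nu\in[0,1]$ and all $q,r\in[2,\infty]$.
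\begin{itemize}
\item[(i)] $c\,\Delta_n(\nu)\le\E_n(\nu)\le C\,\Delta_n(\nu)$.
\item[(ii)] The function
\begin{equation}\label{pred}
\widehat K=K-T\,[K/T]_-
\end{equation}
is a polynomial $\sum_{j=0}^{n-1}\widehat k(j)z^j$. The linear predictor $\widehat y(t)=\sum_{j=0}^{n-1}\widehat k(j)\xi(t-j)$ satisfies $\|y-\widehat y\|_{\ell_r}\le C\Delta_n(\nu)$ for every admissible pair.
\end{itemize}
\end{theorem}

\subsection{Band-limited and high-frequency processes}
Let $\O\in(0,\pi)$, and let $v$ be the indicator of $\{|\theta|\le\O\}$. This envelope describes the band-limited class $\X_L$ of Dokuchaev (2012a). Let $\nu\in[0,1)$ and $L=\log(1/\nu)\in(0,\infty]$. The function
\[
\varphi(\beta)=\frac12\int_\O^\beta\sqrt{\frac{\cos\theta-\cos\beta}{\cos\O-\cos\theta}}\,d\theta,\qquad \beta\in(\O,\pi],
\]
is continuous and strictly increasing, with $\varphi(\O+)=0$. Define $\beta$ and a holomorphic function $\Psi$ on $D$ by
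\begin{equation}\label{beta}
\varphi(\beta)=\min\{L/n,\varphi(\pi)\},\qquad
\Psi(z)=\sqrt{\frac{1-2z\cos\beta+z^2}{1-2z\cos\O+z^2}},\quad\Psi(0)=1 .
\end{equation}

\begin{theorem}\label{ThB}
For this envelope, $k\in\K$, $n\ge1$ and $\nu\in[0,1)$,
\begin{equation}\label{band}
\E_n(\nu)\asymp\sum_\zeta\big(1+\min(n,L)\big)^{d_\zeta-1}e^{-U_n(\zeta)},
\qquad
U_n(\zeta)=\frac n2\,\Re\int_1^\zeta\frac{1-\Psi(z)}{z}\,dz .
\end{equation}
The sum is over the poles of $K$, and the constants depend only on $\O$ and $k$. If $\nu\le\tan^n(\O/4)$, then
\begin{equation}\label{free}
e^{-U_n(\zeta)}=\left|\frac{2\sin(\O/2)}{1-\zeta+\sqrt{1-2\zeta\cos\O+\zeta^2}}\right|^n ,
\end{equation}
where the root equals $1$ at $\zeta=0$. For the high-frequency class $\X_H$, where $v$ is the indicator of $\{\O\le|\theta|\le\pi\}$, the same error estimates hold with $\O$ replaced by $\pi-\O$ and $\zeta$ by $-\zeta$.
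\end{theorem}

The modulus in (\ref{free}) is less than one. Hence the case $\nu=0$, $q=r=2$ implies all three parts of Theorem 1 of Dokuchaev (2012a). It also gives the endpoint $q=2$, which is excluded from part (iii) of that theorem. Convergence alone at this endpoint could be deduced from Runge's theorem; Theorem \ref{ThB} gives its exact order and the dependence on the noise. For example, the error of $h$-step prediction in $\X_L$ has order $n^{h-1}\sin^n(\O/2)$ for $\nu\le\tan^n(\O/4)$, and (\ref{band}) gives its order for all larger $\nu<1$.

\section{On the memory needed in a model with several bands}
In the presence of noise, even the whole past leaves a positive error. The next theorem shows how much of the past is needed to reach the same order.

\begin{theorem}\label{ThMem}
Let $v$ be the indicator of a nonempty finite union $\Gamma\ne\T$ of closed arcs, and let $k\in\K$. For $n\ge1$ and $\nu\in(0,1)$, put $L=\log(1/\nu)$ and $\Theta=\min(L,L^2/n)$. Then
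\[
c\,e^{c\Theta}\le\frac{\E_n(\nu)}{\E_\infty(\nu)}\le C\,e^{C\Theta},
\]
with constants depending only on $\Gamma$ and $k$. In particular, if $n=n(\nu)$ and $\nu\to0$, then $\E_n(\nu)=O(\E_\infty(\nu))$ if and only if $\log^2(1/\nu)=O(n)$.
\end{theorem}

Thus, for one band, memory of order $\log(1/\nu)$ reduces the noiseless error below $\nu$, but in the noisy problem it loses a power of $\nu$ against the infinite past.

\section{Proofs}\label{proofs}
We use the following standard facts (Ransford (1995), Chapters 3 and 4). Let $S\ne\T$ be a finite union of closed arcs. Let $\mu$ be its equilibrium measure, and let $\gamma=-\log{\rm cap}\,S\ge0$. The Green function with pole at infinity,
\[
g(z)=\gamma+\int\log|z-t|\,d\mu(t),
\]
is continuous on $\C$, zero on $S$ and positive off $S$. Clearly $g(0)=\gamma$, and $g\le\gamma+\log2$ in $D$. Let $\omega_z$ be the harmonic measure of $(\C\cup\{\infty\})\setminus S$ at $z$. Reflection in $\T$ gives $\omega_0=\omega_\infty=\mu$. If $u$ is subharmonic on $\C$ and $u\le s\log|z|+O(1)$ at infinity, then the maximum principle for $u-sg$ gives the Bernstein--Walsh inequality
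\begin{equation}\label{BW}
u(z)\le\int u\,d\omega_z+s\,g(z),\qquad z\in D .
\end{equation}

Zero is a minorant. Applying (\ref{BW}) to an arc of length $\delta$ on which $v\ge\delta$, we obtain
\begin{equation}\label{crude}
0\le U_n\le C(\delta)\,n\quad\hbox{in }D .
\end{equation}
The minorants are closed under finite maxima and under Poisson modification inside $D$. By Perron's theorem, $U_n$ is harmonic in $D$.

\begin{lemma}\label{Leq}
Let $S$ have $M$ components, and let $c_0=8\log4$.
\begin{itemize}
\item[(i)] For every arc $I=[a,b]\subset S$ and every $\theta_0\in I$,
\[
\int_I\log\frac{|I|}{|\theta-\theta_0|}\,d\mu(\theta)\le c_0\,\mu(I).
\]
\item[(ii)] $d\mu=f\,dm$, where $\int\log^+f\,d\mu\le M(\gamma+\log2)+\log8+c_0$.
\end{itemize}
\end{lemma}

{\it Proof of Lemma \ref{Leq}}. In $D$ we have $g=\Re G_S$, where $G_S(z)=\gamma+\int\log(1-z/t)\,d\mu(t)$. Put
\[
\Psi_S(z)=\int\frac{t+z}{t-z}\,d\mu(t)=1-2zG_S'(z).
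\]
By the reflection principle, $G_S$ continues analytically across the interior of each arc of $S$. There $zG_S'(z)$ is real and nonpositive, because $g=0$ on $S$ and $g>0$ in $D$. Since $\mu$ has no atoms, it has a density $f$, and $f=\Psi_S\ge1$ on the interior of $S$.

As $\Re\Psi_S>0$ in $D$, the boundary values $\psi$ of $\arg\Psi_S$ satisfy $|\psi|\le\pi/2$. They vanish a.e. on $S$. The Schwarz formula for $\log\Psi_S$, with $\Psi_S(0)=1$, therefore gives
\[
\log f(\theta)=\frac1{2\pi}\int_b^{a+2\pi}\psi(t)\cot\frac{t-\theta}2\,dt,\qquad a<\theta<b .
\]
Differentiating, we get
\[
|(\log f)'(\theta)|\le\frac14\Big(\cot\frac{\theta-a}2+\cot\frac{b-\theta}2\Big)
\le\frac1{2(\theta-a)}+\frac1{2(b-\theta)} .
\]
Put $s=(\theta-a)/|I|$, and let $f_0$ be the value of $f$ at the midpoint of $I$. Integration from the midpoint gives
\[
f_0\sqrt{s(1-s)}\le f(\theta)\le f_0/\sqrt{s(1-s)} .
\]
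The left inequality implies $\mu(I)\ge|I|f_0/16$. Hence, on $I$,
\begin{equation}\label{arcsine}
f\le\frac{16\,\mu(I)}{|I|\sqrt{s(1-s)}},\qquad\hbox{that is,}\qquad
d\mu\le8\mu(I)\,\frac{ds}{\pi\sqrt{s(1-s)}} .
\end{equation}
For $s_0\in[0,1]$, the integral of $-\log|s-s_0|$ against the arcsine law on $[0,1]$ equals $\log4$. This proves (i).

Now let $I$ be a component of $S$. By (\ref{arcsine}),
\[
\log^+f\le\log(16/|I|)+\tfrac12\log(1/s)+\tfrac12\log(1/(1-s))\quad\hbox{on }I .
\]
Using (i) at both endpoints, we get
\[
\int_I\log^+f\,d\mu\le\mu(I)\log(2/|I|)+(\log8+c_0)\mu(I).
\]
For $z\in I$ we have $g(z)=0$, and so
\[
\gamma+\log2=\int\log\frac2{|z-t|}\,d\mu(t)\ge\mu(I)\log\frac2{|I|},
\]
since the integrand is nonnegative. Summing over the components gives (ii). $\Box$

\medskip
The next lemma is the main step.

\begin{lemma}\label{Lkey}
The polynomial $T$ in (\ref{T}) has no zeros in $D$. Let $\rho\in(0,1)$, and let $d\ge0$ be an integer. With constants depending only on $N,\delta,\rho,d$, the following holds for $|z|\le\rho$.
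\begin{itemize}
\item[(i)] $c\,e^{U_n(z)}\le|T(z)|\le e^{U_n(z)}$.
\item[(ii)] $|R(z)|\le Ce^{U_n(z)}\|wR\|_1$ for every polynomial $R$ of degree at most $n+d$.
\end{itemize}
\end{lemma}

{\it Proof of Lemma \ref{Lkey}}. {\it Step 1: alternation.} Let $p\ge1$. By upper semicontinuity, the set $A=\{w|\tau|=\lambda\}$ is compact and nonempty. Since $|\tau|\ge\lambda$ on $A$, the number of sign changes of $\tau$ along $A$, around the circle, is a finite even number $2j$.

Suppose that $j<p$. A product of $2j$ factors $\sin((\theta-s_i)/2)$, with suitable $s_i$ and a suitable sign, is a trigonometric polynomial $\chi$ of degree $j$ with $\chi\tau>0$ on the closure of an open neighbourhood $V$ of $A$. For some $c'>0$ and all small $\varepsilon>0$, we have $|\tau-\varepsilon\chi|\le(1-c'\varepsilon)|\tau|$ on $V$. Off $V$, the supremum of $w|\tau|$ is less than $\lambda$. Thus $\max w|\tau-\varepsilon\chi|<\lambda$ for small $\varepsilon$, a contradiction.

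Hence there are points $a_0<a_1<\dots<a_{2p}=a_0+2\pi$ at which $w|T|=1$ and the signs of $\tau$ alternate. Each arc $I_j=[a_{j-1},a_j]$ has a zero $\theta_j$ of $\tau$ in its interior. These account for all the zeros of $T$:
\begin{equation}\label{prod}
T(z)=T(0)\prod_{j=1}^{2p}(1-ze^{-i\theta_j}).
\end{equation}
So $\log|T|$ is harmonic in $D$; this is trivially so for $p=0$ as well. It is a minorant, which gives the upper bound in (i).

{\it Step 2: small $n$.} Let $n<12N+2$. We have $|T(0)|\ge1/(2\lambda)\ge1/2$. By (\ref{crude}), the nonnegative harmonic function $U_n-\log|T|$ is at most $C$ at the origin, and Harnack's inequality gives (i). Statement (ii) follows from $U_n\ge0$, from $w\ge\delta$ on an arc of length $\delta$, and from the equivalence of norms on polynomials of bounded degree. From now on, $n\ge12N+2$.

{\it Step 3: concavity.} Call $I_j$ regular if it contains no node of $w$. At least one and at most $6N$ of the arcs are not regular. The number $n'$ of regular arcs satisfies $n'\ge n-1-6N\ge n/2$. Let $S$ be their union, with $\mu,\gamma,g,\omega_z$ as above. Then $S\ne\T$, $S$ has at most $6N$ components, and $Q$ is finite and continuous on $S$. For the last point, note that $w>0$ at the alternation points.

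On a regular arc $I_j$, the function
\[
\theta\mapsto\log w(e^{i\theta})+\log\frac{|T(e^{i\theta})|}{|\theta-\theta_j|}
\]
is concave. Indeed, $\log w$ is concave there, and so is $\log|\sin((\theta-\theta_i)/2)|$ for $i\ne j$. The remaining term $\log(\sin(s/2)/s)$, where $s=\theta-\theta_j$, is smooth for $|s|<2\pi$ and has second derivative $s^{-2}-(2\sin(s/2))^{-2}\le0$. At both ends of $I_j$ the function is at least $-\log|I_j|$, because $w|T|=1$ there. Therefore
\[
w(e^{i\theta})|T(e^{i\theta})|\ge\frac{|\theta-\theta_j|}{|I_j|},\qquad\theta\in I_j .
\]
We apply Lemma \ref{Leq}(i) to each regular arc and sum. The result is
\[
\int\log|T|\,d\mu\ge\int Q\,d\mu-c_0 .
\]
The integral $\int\log|t-e^{i\theta_j}|\,d\mu(t)$ equals $-\gamma$ if $I_j$ is regular, and it is at most $\log2$ otherwise. Thus (\ref{prod}) gives
\begin{equation}\label{MS}
\int Q\,d\mu+n'\gamma\le\log|T(0)|+c_0+6N\log2 .
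\end{equation}
Up to normalization, the left-hand side is the Mhaskar--Saff functional of $S$. Since $Q\ge0$, $n'\ge n/2$ and $\log|T(0)|\le U_n(0)\le Cn$, it follows that $\gamma\le C$.

{\it Step 4: proof of (i).} Put $H(z)=\int Q\,d\omega_z+ng(z)$. This function is harmonic in $D$, and (\ref{BW}) gives $\log|T|\le U_n\le H$ there. By (\ref{MS}),
\[
H(0)-\log|T(0)|\le(6N+1)\gamma+c_0+6N\log2\le C .
\]
Harnack's inequality for $H-\log|T|$ now gives
\begin{equation}\label{H}
\log|T|\le U_n\le H\le\log|T|+C,\qquad|z|\le\rho .
\end{equation}
This proves (i).

{\it Step 5: proof of (ii).} Let $R\not\equiv0$, $|z|\le\rho$ and $\kappa=(1+\rho)/(1-\rho)$. By Harnack's inequality, $d\omega_z=f_z\,dm$ with $f/\kappa\le f_z\le\kappa f$. By (\ref{BW}) and Jensen's inequality,
\begin{align*}
\log|R(z)|&\le H(z)+d\cdot g(z)+\int\log\frac{w|R|}{f_z}\,d\omega_z+\int\log f_z\,d\omega_z\\
&\le H(z)+d\cdot(\gamma+\log2)+\log\|wR\|_1+\log\kappa+\kappa\int\log^+f\,d\mu .
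\end{align*}
Now (ii) follows from (\ref{H}), the bound $\gamma\le C$ and Lemma \ref{Leq}(ii). $\Box$

\medskip
For a polynomial $P$, put $\J(P)=\|v(K-P)\|_1+\nu\|P\|_1$. For $1\le n\le\infty$, let $\J_n=\inf\{\J(P):\deg P<n\}$. The following duality argument is standard in optimal recovery; see Micchelli and Rivlin (1977).

\begin{lemma}\label{Ldual}
$\E_n(\nu)\ge\J_n$ for $1\le n\le\infty$.
\end{lemma}

{\it Proof of Lemma \ref{Ldual}}. The number $\J_n$ is the distance in $L_1\oplus L_1$ from $(vK,0)$ to the subspace $\{(vP,\nu P):\deg P<n\}$. By the Hahn--Banach theorem, there are $F,G$ with $\|F\|_\infty\le1$ and $\|G\|_\infty\le1$ such that
\[
\int KvF\,dm=\J_n,\qquad\int z^j(vF+\nu G)\,dm=0,\quad0\le j<n .
\]
The pair with $\Z x=vF$ and $\Z\eta=\nu G$ is admissible for every $q$. It has $y(0)=\J_n$, and $\xi(-j)=0$ for $0\le j<n$. The pair $(-x,-\eta)$ gives the same data at time $0$ and the opposite value of $y(0)$. For one of the two pairs, $|y(0)-\widehat y(0)|\ge\J_n$. $\Box$

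\medskip
{\it Proof of Theorem \ref{ThM}}. Let $B(z)=\prod_\zeta(z-\zeta)^{d_\zeta}$ and $d=\deg B$. Fix $\rho<1$ such that all poles of $K$ lie in $\{|z|<\rho\}$. If $h$ and $Bf$ are holomorphic in $D$, then $[hf]_-=[h[f]_-]_-$, and Cauchy's estimates give
\begin{equation}\label{mult}
|hf|_*\le C\,|f|_*\max_{|z|\le\rho}|h(z)| .
\end{equation}

{\it Upper bound.} The rational function $\widehat K=T\,(K/T-[K/T]_-)$ has no poles in $D$. By (\ref{pred}), it has no other finite poles either, and it is $O(1+|z|^{2p-1})$ at infinity. So it is a polynomial of degree less than $n$. We use $w|T|\le1$, and then (\ref{mult}) with $h=e^{\Phi_n}/T$, which is bounded on $\{|z|\le\rho\}$ by Lemma \ref{Lkey}(i). This gives
\begin{equation}\label{sup}
\|w(K-\widehat K)\|_\infty\le\|[K/T]_-\|_\infty\le C|K/T|_*\le C\Delta_n(\nu).
\end{equation}
By the maximum principle, $e^{-U_n}\ge\nu$ in $D$. The leading Laurent coefficient of $Ke^{-\Phi_n}$ at any pole therefore shows that
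\begin{equation}\label{nu}
\nu\le C\Delta_n(\nu).
\end{equation}
For an admissible pair, $\Z(y-\widehat y)=(K-\widehat K)(vF+\nu G)-\nu KG$, where $\|F\|_2\le1$ and $\|G\|_2\le1$. By Parseval's identity,
\[
\|y-\widehat y\|_{\ell_r}\le\|y-\widehat y\|_{\ell_2}\le2\|w(K-\widehat K)\|_\infty+\nu\|K\|_\infty\le C\Delta_n(\nu).
\]
This proves (ii) and the upper bound in (i).

{\it Lower bound.} Let $\deg P<n$. Then $R=B(K-P)$ is a polynomial of degree at most $n+d$. The function $Pe^{-\Phi_n}$ has no poles in $D$. Hence, by (\ref{mult}) with $f=1/B$ and by Lemma \ref{Lkey}(ii),
\[
\Delta_n(\nu)=\big|Re^{-\Phi_n}/B\big|_*\le C\|wR\|_1\le C\|w(K-P)\|_1 .
\]
Since $w\le v+\nu$, we have $\|w(K-P)\|_1\le\J(P)+\nu\|K\|_1$. Since $v\le1$ and $\nu\le1$, we also have $\nu\|vK\|_1\le\J(P)$. Finally,
\[
\|vK\|_1\ge\delta\min_{|I|=\delta}\int_I|K|\,dm>0 .
\]
So $\nu\le C\J(P)$, and therefore $\Delta_n(\nu)\le C\J(P)$. Taking the infimum over $P$, we get
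\begin{equation}\label{low}
\J_n\ge c\,\Delta_n(\nu).
\end{equation}
Lemma \ref{Ldual} finishes the proof. $\Box$

\medskip
{\it Proof of Theorem \ref{ThB}}. We first compute $U_n$, allowing any real $n>0$ for later use. The measure $\sigma$ below is the weighted equilibrium measure of Charlier and Claeys (2015, Proposition 3.1). We verify the properties that we need.

Let $J=(z+1/z)/2$. For $z\in D\setminus\{0\}$ we have $J\notin[-1,1]$, and so
\[
\Psi^2=1+\frac{\cos\O-\cos\beta}{J-\cos\O}\notin(-\infty,0].
\]
Thus $\Re\Psi>0$ in $D$. In the upper half of $D$ we have $\Im J<0$, and hence $\Im\Psi>0$. The function $\Psi$ belongs to the Hardy space $H^s$ for $s<2$. Therefore $d\sigma=\Re\Psi\,dm$ is a probability measure, and $\Psi(z)=\int\frac{t+z}{t-z}\,d\sigma(t)$. On $\T$ we have $\Psi^2=(\cos\theta-\cos\beta)/(\cos\theta-\cos\O)$. So the support of $\sigma$ is
\[
S_*=\{|\theta|\le\O\}\cup\{\beta\le|\theta|\le\pi\},
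\]
where the second set is omitted if $\beta=\pi$. Put
\begin{equation}\label{ustar}
u_*(z)=n\int\log\frac{|z-t|}{|1-t|}\,d\sigma(t).
\end{equation}
This function is continuous and subharmonic on $\C$, harmonic off $S_*$, and equal to $n\log|z|+O(1)$ at infinity. Since $\int(z-t)^{-1}d\sigma(t)=(1-\Psi(z))/(2z)$ in $D$, the function $u_*$ is given there by the integral formula in (\ref{band}).

On $\T$, the function $u_*$ is even in $\theta$, and $du_*/d\theta=(n/2)\Im\Psi$ away from $\pm\O$ and $\pm\beta$. Hence it vanishes on $[0,\O]$, increases to $n\varphi(\beta)\le L$ on $[\O,\beta]$, and is constant on $[\beta,\pi]$. By (\ref{beta}), $u_*$ is a minorant and $u_*=Q$ on $S_*$. For any minorant $u$, the difference $u-u_*$ is subharmonic off $S_*$, bounded above near infinity, and nonpositive on $S_*$. By the maximum principle, $u\le u_*$ on $\C$. Thus $U_n=u_*$.

If $\beta=\pi$, then $u_*/n$ is the Green function of $\{|\theta|\le\O\}$, and so it is positive in $D$. In this case, differentiation shows that $(1-\Psi(z))/(2z)$ has the primitive $\log\big(1-z+\sqrt{1-2z\cos\O+z^2}\big)$. This gives the expression in (\ref{free}). Evaluating it at $-1$, we find $\varphi(\pi)=\log\cot(\O/4)$. So $\beta=\pi$ exactly when $\nu\le\tan^n(\O/4)$.

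It remains to estimate $\Delta_n(\nu)$. As $\beta\downarrow\O$,
\[
\varphi(\beta)\sim\frac12\int_\O^\beta\sqrt{\frac{\beta-\theta}{\theta-\O}}\,d\theta=\frac\pi4(\beta-\O).
\]
By continuity and positivity on the rest of $(\O,\pi]$, it follows that
\begin{equation}\label{width}
\cos\O-\cos\beta\asymp\beta-\O\asymp\varphi(\beta)\asymp\min(1,L/n).
\end{equation}
Further,
\[
\Phi_n'(z)=\frac{n(1-\Psi(z)^2)}{2z(1+\Psi(z))}
=-\frac{n(\cos\O-\cos\beta)}{(1-2z\cos\O+z^2)(1+\Psi(z))}.
\]
Put $\Lambda=1+\min(n,L)$. On compact subsets of $D$ we have $1\le|1+\Psi|\le C$. Hence $|\Phi_n'|\asymp\min(n,L)$ there, and each higher derivative of $\Phi_n$ is $O(\Lambda)$.

Near a pole $\zeta$, write $K(z)=K_\zeta(z)(z-\zeta)^{-d_\zeta}$ with $K_\zeta(\zeta)\ne0$. The Taylor coefficient of order $j$ of $K_\zeta(z)e^{\Phi_n(\zeta)-\Phi_n(z)}$ at $\zeta$ equals $K_\zeta(\zeta)$ for $j=0$, and
\[
K_\zeta(\zeta)\,(-\Phi_n'(\zeta))^j/j!+O(\Lambda^{j-1})\qquad\hbox{for }j\ge1 .
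\]
The sum of the moduli of these coefficients over $0\le j<d_\zeta$ has order $\Lambda^{d_\zeta-1}$. For the lower bound, take $j=d_\zeta-1$ if $\Lambda$ is large and $j=0$ otherwise. Now (\ref{band}) follows from Theorem \ref{ThM}.

The substitution $x(t)\mapsto(-1)^tx(t)$, applied also to $\eta$ and $k$, replaces $z$ by $-z$ and preserves all norms. It gives the statement for $\X_H$. $\Box$

\medskip
{\it Proof of Theorem \ref{ThMem}}. Here $Q=0$ on $\Gamma$ and $Q=L$ elsewhere on $\T$. Let $U_\infty=\Re\Phi_\infty$ be the Poisson integral of $Q$, and let $\Delta_\infty=|Ke^{-\Phi_\infty}|_*$. The function $W=U_\infty-U_n$ is harmonic and nonnegative in $D$. We claim that $W(0)\asymp\Theta$.

Let $V_1,\dots,V_M$ be the components of $\T\setminus\Gamma$. Let $u_i$ be the function (\ref{ustar}) constructed, after a rotation, for the single band $\T\setminus V_i$, with $n/M$ in place of $n$. It vanishes on $\T\setminus V_i$ and lies in $[0,L]$ on $V_i$. By (\ref{width}), it equals $L$ on $V_i$ outside a set of measure at most $C\min(1,L/n)$. The sum of the $u_i$ is a minorant for $\Gamma$. Hence
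\[
U_n(0)\ge\sum_i\int u_i\,dm\ge U_\infty(0)-C\Theta .
\]

For the reverse estimate, rotate so that one component of $\Gamma$ is $\{|\theta|\le\O\}$. Let $u_*$ be the function (\ref{ustar}) for this band. Every minorant $u$ for $\Gamma$ is a minorant for this band, so $u\le\min(Q,u_*)$ on $\T$. For $\O<\theta<\beta$, the formula for $du_*/d\theta$ and (\ref{width}) give
\[
u_*(e^{i\theta})\le Cn\sqrt{(\beta-\O)(\theta-\O)}\le CL\sqrt{\frac{\theta-\O}{\beta-\O}} .
\]
Thus, for a small $c>0$ depending only on $\Gamma$, we have $u_*\le L/2$ and $Q=L$ on the arc $(\O,\O+c(\beta-\O))$. It follows that
\[
U_n(0)\le\int\min(Q,u_*)\,dm\le U_\infty(0)-c\Theta ,
\]
which proves the claim.

By Harnack's inequality, $W\asymp\Theta$ on $\{|z|\le\rho\}$. Applying (\ref{mult}) with $h=e^{\pm(\Phi_\infty-\Phi_n)}$, we obtain
\begin{equation}\label{ratio}
c\,e^{c\Theta}\Delta_\infty\le\Delta_n(\nu)\le C\,e^{C\Theta}\Delta_\infty .
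\end{equation}
For fixed $\nu$ we have $\Theta\to0$ as $n\to\infty$, so $\inf_{n<\infty}\Delta_n(\nu)\asymp\Delta_\infty$. By Lemma \ref{Ldual},
\[
\inf_{n<\infty}\J_n=\J_\infty\le\E_\infty(\nu)\le\inf_{n<\infty}\E_n(\nu).
\]
Together with (\ref{low}) and Theorem \ref{ThM}, this gives $\E_\infty(\nu)\asymp\Delta_\infty$. The theorem now follows from (\ref{ratio}) and Theorem \ref{ThM}. $\Box$

\section{On the mean-square error for stationary processes}
Let $x$ and $\eta$ be uncorrelated centred stationary processes with spectral measures $v^2dm$ and $\nu^2dm$, in the frequency convention of Section 2. Assume that $v\in\W(N,\delta)$, $\nu\in[0,1]$ and $k\in\K$. The least root-mean-square error of a linear predictor with memory $n$ is
\[
e_n=\inf_{\deg P<n}\big(\|v(K-P)\|_2^2+\nu^2\|P\|_2^2\big)^{1/2}.
\]
Clearly $e_n\ge\J_n/\sqrt2$, so $e_n\ge c\Delta_n(\nu)$ by (\ref{low}). Taking $P=\widehat K$ and using (\ref{sup}) and (\ref{nu}), we get the opposite bound. Hence $e_n\asymp\Delta_n(\nu)$.

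For $K(z)=1/z$ and $\nu=0$, this reads
\[
\log e_n=-U_n(0)+O(1),
\]
uniformly over $\W(N,\delta)$. Borichev {\it et al} (2019, Theorem 14) consider densities $e^{-h(|\theta|)}$ with a deep zero, and determine $\log e_n$ up to a constant factor. When $h$ is convex, the formula above expresses it through $U_n(0)$ up to a bounded additive term.

\section{Concluding remarks}
\begin{itemize}
\item For $K(z)=1/(z-\zeta)$, the predictor (\ref{pred}) is $K(z)\,(1-T(z)/T(\zeta))$. This is the pole cancellation of Dokuchaev (2012a), with a weighted Chebyshev polynomial in place of the exponential factor. Huang and Zhang (2026) use such a cancellation with unweighted polynomials. For general $K$, formula (\ref{pred}) has the Wiener--Kolmogorov form, with $T$ in the role of the whitening filter.
\item If $v$ is even, then $\tau$ can be chosen even. In this case a real kernel $k$ gives a real predictor $\widehat k$.
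\item The predictor requires knowledge of $v$ and $\nu$. Once $T$ is found, it serves all kernels from $\K$.
\item The results give orders of magnitude, not asymptotic constants. The constants depend on $k$ and $\delta$, and in Theorems \ref{ThB} and \ref{ThMem} on the bands. We make no claim for a horizon growing with $n$, or for poles approaching $\T$.
\end{itemize}

\section*{References}
\begingroup
\parindent=0pt\parskip=3pt
Babayan, N.M., Ginovyan, M.S., Taqqu, M.S. (2021). Extensions of Rosenblatt's results on the asymptotic behavior of the prediction error for deterministic stationary sequences. {\it J. Time Series Analysis} {\bf 42}; arXiv:2006.00430.

Beckermann, B., Helart, T. (2017). On the sharpness of the weighted Bernstein--Walsh inequality, with applications to the superlinear convergence of conjugate gradients. arXiv:1707.07871.

Borichev, A., Kononova, A., Sodin, M. (2019). Notes on the Szeg\H{o} minimum problem. I. Measures with deep zeroes. arXiv:1902.00874.

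Charlier, C., Claeys, T. (2015). Asymptotics for Toeplitz determinants: perturbation of symbols with a gap. {\it J. Math. Phys.} {\bf 56}; arXiv:1409.0435.

Christiansen, J.S., Eichinger, B., Rubin, O., Zinchenko, M. (2026). Weighted residual polynomials on a circular arc. arXiv:2602.05428.

Christiansen, J.S., Simon, B., Zinchenko, M. (2017). Asymptotics of Chebyshev polynomials, I: subsets of $\mathbb R$. {\it Invent. Math.} {\bf 208}, 217--245.

Dokuchaev, N. (2012a). On predictors for band-limited and high-frequency time series. {\it Signal Processing} {\bf 92}, 2571--2575.

Dokuchaev, N. (2012b). Predictors for discrete time processes with energy decay on higher frequencies. {\it IEEE Trans. Signal Processing} {\bf 60}, 6027--6030.

Dokuchaev, N. (2023). Spectral representation of two-sided signals from $\ell_\infty$ and applications to signal processing. arXiv:2310.10316.

Huang, W., Zhang, H. (2026). Sharp rates for optimal recovery of bandlimited functions from localized oversampling. arXiv:2611.11461.

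Micchelli, C.A., Rivlin, T.J. (1977). A survey of optimal recovery. In: {\it Optimal Estimation in Approximation Theory}, Plenum, 1--54.

Ransford, T. (1995). {\it Potential Theory in the Complex Plane}. Cambridge University Press.

Rosenblatt, M. (1957). Some purely deterministic processes. {\it J. Math. Mech.} {\bf 6}, 801--810.

Saff, E.B., Totik, V. (1997). {\it Logarithmic Potentials with External Fields}. Springer.

Slepian, D. (1978). Prolate spheroidal wave functions, Fourier analysis, and uncertainty. V: The discrete case. {\it Bell System Tech. J.} {\bf 57}, 1371--1430.

Widom, H. (1969). Extremal polynomials associated with a system of curves in the complex plane. {\it Adv. Math.} {\bf 3}, 127--232.
\par\endgroup
\end{document}
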